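# Dimension-Free Oracle Complexity of Euclidean Conic Linear Systems: Self-Duality Does Not Break the Quadratic Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conic linear system

$$(\mathrm{FP}_d)\qquad Ax=b,\quad x\in C,$$

in Euclidean spaces. The data $d=(A,b)$ is known, and the regular cone $C$ is accessed through an oracle that minimizes linear functions over a section of $C$. Epelman and Freund resolve this system with a number of oracle calls essentially quadratic in Renegar's condition number $\mathcal C(d)$.

We show that the exponent two cannot be lowered even on the class of self-dual cones, where the oracle also solves the separation problem. For self-dual cones of width $\tau\le 1/10$ and data with $\mathcal C(d)\le\kappa$, where $\kappa\ge1000$, deciding feasibility takes $\Theta(\kappa^2/\tau^2)$ calls in the worst case over all dimensions.

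We also treat general cones with oracles for both $C$ and $C^*$. For the same range of $\tau$ and $\kappa$, and coefficient of linearity $\beta\le1/10$, solving a feasible system takes

$$\Theta\!\left(\frac{\kappa^2}{\beta^2}\ln\Big(1+\frac{\beta^2}{\tau^2}\Big)\right)$$

calls in the worst case. For a certificate of infeasibility, $\beta$ and $\tau$ are interchanged. The lower bounds hold for randomized algorithms, in dimension polynomial in the parameters. They also bound the number of rounds when polynomially many calls are made in parallel. The upper bounds are attained by a deterministic algorithm that returns reliable solutions.

## 1. Introduction

This paper concerns the number of oracle calls needed to resolve

$$(\mathrm{FP}_d)\qquad Ax=b,\quad x\in C, \tag{1}$$

where $A:X\to Y$ is a linear map between finite-dimensional Euclidean spaces and $C\subset X$ is a regular cone. To resolve the system is to find a solution of it or of the alternative system

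$$(\mathrm{SA}_d)\qquad A^\top s\in C^*,\quad \langle b,s\rangle<0 .$$

Algorithm CLS of Epelman and Freund [5] does this with an oracle for linear minimization over a section of $C$. It makes

$$O\!\left(\frac{\mathcal C(d)^2}{\beta^2}\ln\frac{2\,\mathcal C(d)}{\beta\tau}\right)\qquad\text{and}\qquad O\!\left(\frac{\mathcal C(d)^2}{\beta^2}\right) \tag{2}$$

calls in the feasible and infeasible cases, respectively. Here $\beta$ is the coefficient of linearity of $C$ and $\tau$ is its width. The dimension enters only through these two numbers. The output is *reliable*: its size and its distance from the boundary are controlled by $\mathcal C(d)$.

The two cones used as illustrations in [5], the nonnegative orthant and the semidefinite cone, are self-dual. For both, smoothing gives a quadratic speed-up over perceptron and von Neumann schemes; see Soheili and Peña [18] and Peña and Soheili [14]. Self-duality also makes the oracle of [5] stronger, because it then tests membership in $C$ and returns separating hyperplanes. This raises two questions:

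- Can the exponent two in (2) be lowered for self-dual cones?
- For a general cone, how much is gained from a second oracle, for $C^*$?

The answer to the first question is no. In Section 4 we construct self-dual cones of width $\tau$, and data with $\mathcal C(d)\le\kappa$, for which merely deciding feasibility requires $\Omega(\kappa^2/\tau^2)$ calls.

To answer the second question, put

$$\Phi(\beta,\tau)=\frac1{\beta^2}\ln\Big(1+\frac{\beta^2}{\tau^2}\Big). \tag{3}$$

With both oracles, the complexity is $\Theta(\kappa^2\Phi(\beta,\tau))$ for feasible systems and $\Theta(\kappa^2\Phi(\tau,\beta))$ for infeasible ones. Thus both bounds in (2) have optimal order when $\tau\le\beta^2/\kappa$, even against algorithms with the second oracle. When $\beta=\tau$ the logarithm disappears, and the self-dual lower bound is attained.

All our lower bounds assume $\beta,\tau\le1/10$ and $\kappa\ge1000$. They are worst-case bounds over cones of high dimension that are accessed only through the oracles.

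Quadratic lower bounds are well known when only one oracle is available. They go back to Nemirovski and Yudin [12], and to Jaggi [7] and Lan [9] for linear minimization. Kornowski and Shamir [8] prove the optimality of the perceptron among deterministic methods with one-sided access to a matrix. Grimmer and Liu [6] and Pokutta [15,16] treat strongly convex and smooth sets, the latter for randomized methods. Grimmer and Liu also propose studying the relation between linear minimization and gauge oracles.

None of these lower bounds allows both oracles. The difficulty is that a hard cone is usually generated by many hidden vectors, while the desired certificate is a normal to the face they span. A separation oracle may return that normal in one call. We must therefore hide the generators of $C$ and of $C^*$ together.

We use random directions with staggered offsets, a device due to Nemirovski [11]. The new ingredient is a sequence of maximal cones, completed afresh in each round, whose answers remain valid in all later rounds with high probability. The completion step is a relative version of Barker and Foran's construction of self-dual cones [2].

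Section 2 specifies the oracle model. Section 3 gives the general construction, and Section 4 applies it twice. Section 5 presents a matching algorithm and the main result, Theorem 13. Section 6 discusses symmetric cones and the scope of the bounds.

We finish this section with Renegar's condition number [17]. Let $\|d\|=\max\{\|A\|,\|b\|\}$. The *distance to ill-posedness* $\rho(d)$ is the infimum of $\|\Delta d\|$ over perturbations that change the feasibility status of (1). We consider only data with $\rho(d)>0$, and set $\mathcal C(d)=\|d\|/\rho(d)\ge1$.

## 2. Preliminaries, the Oracle Model, and Notation

The closed ball with center $x$ and radius $r$ is $B(x,r)$. Sets $S,S'\subset X$ are *compatible*, written $S\bowtie S'$, if $\langle x,x'\rangle\ge0$ for all $x\in S$ and $x'\in S'$. The vectors compatible with $S$ form a closed convex cone $S^*$. Note that

$$x\bowtie B(u,r)\iff\langle u,x\rangle\ge r\|x\|. \tag{4}$$

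A closed convex cone $C$ is *regular* if both $C$ and $C^*$ have interior points. It is *self-dual* if $C=C^*$. As in [5], its coefficient of linearity and its width are

$$\beta=\max_{\|v\|=1}\ \min_{x\in C,\ \|x\|=1}\langle v,x\rangle,\qquad \tau=\max_{\|v\|=1}\ \min_{q\in C^*,\ \|q\|=1}\langle v,q\rangle .$$

The maximizers are denoted by $\bar f$ and $f$, respectively. Thus $B(\bar f,\beta)\subset C^*$ and $B(f,\tau)\subset C$.

**Definition 1.** Given $c\in X$, the *primal oracle* returns the minimizer of least norm of $\langle c,\cdot\rangle$ over $\{x\in C:\langle\bar f,x\rangle=1\}$. The *dual oracle* does the same over $\{q\in C^*:\langle f,q\rangle=1\}$.

An *$(R,Q)$-algorithm* receives $d,\beta,\tau,f,\bar f$ and makes at most $Q$ oracle calls, grouped in at most $R$ rounds. The queries of a round may depend on all answers from earlier rounds. Randomization and unlimited computation are allowed.

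The primal oracle is that of [5], with a canonical rule for ties. The dual oracle solves the separation problem, since $c\in C$ exactly when its answer $q$ satisfies $\langle c,q\rangle\ge0$. For a self-dual cone the two oracles coincide.

We use the following weak theorem of the alternative [5, Proposition 2]: if (1) is infeasible, then $A^\top s\in C^*$ for some unit vector $s$. We also need two standard facts about $\rho(d)$.

**Proposition 2.**

(a) *If (1) is feasible, then* $B(0,\rho(d))\subset\{Ax-b\theta:\ x\in C,\ \theta\ge0,\ \theta+\|x\|\le1\}$.

(b) *If (1) is infeasible, then* $\rho(d)=\min\{\|Ax-b\theta\|:\ x\in C,\ \theta\ge0,\ \theta+\|x\|=1\}$.

**Proof:** Part (a) is due to Renegar [17]; see [5, Proposition 21].

For (b), let $r$ be the minimum. If $x$ is feasible for $d+\Delta d$, then $r(1+\|x\|)\le\|Ax-b\|\le\|\Delta d\|(1+\|x\|)$. Hence $\rho(d)\ge r$.

Conversely, take $(\theta,x)$ as in the minimum with $\theta>0$ and $x\ne0$, and put $v=Ax-b\theta$. The perturbation $\Delta A=-vx^\top/\|x\|$, $\Delta b=v$ has norm $\|v\|$ and makes $x/\theta$ feasible. Such pairs are dense in the constraint set, so $\rho(d)\le r$. □

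**Lemma 3.** *Let $S,S',Z,Z'\subset X$ satisfy $S\bowtie S'\cup Z'$ and $Z\bowtie S'$. There are closed convex cones $D\supset S$ and $D'\supset S'$ with*

$$D=(D'\cup Z')^*,\qquad D'=(D\cup Z)^* .$$

*If $S=S'$ and $Z=Z'$, one can take $D=D'$.*

**Proof:** Put $D=(S'\cup Z')^*$ and $D'=(D\cup Z)^*$. Then $D\supset S$ and $D'\supset S'$, and

$$D\subset(D'\cup Z')^*\subset(S'\cup Z')^*=D.$$

In the symmetric case, use Zorn's lemma to choose a maximal set $D$ with $S\subset D\subset Z^*$ and $D\bowtie D$. Then $D\subset(D\cup Z)^*$. Any $x\in(D\cup Z)^*$ can be adjoined to $D$, because $\langle x,x\rangle\ge0$. Maximality gives equality. □

The symmetric case with $Z=\emptyset$ is the result of [2] that every self-compatible set lies in a self-dual cone.

## 3. A Random Construction That Resists Both Oracles

### 3.1. The Data and the Core of the Cone

Fix $\beta,\tau\in(0,1/10]$, $\kappa\ge1000$, and positive integers $N,Q$. Set

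$$\nu=\min\{\beta,\tau\},\qquad \varepsilon=\frac{20}{\kappa}\le\frac1{50},\qquad \gamma=\frac{\varepsilon}{2N},\qquad \delta=\frac{\gamma\nu^2}{2}.$$

Let $Y=\mathbb Re\oplus W_0\oplus W_1\oplus\dots\oplus W_N$ be an orthogonal sum, where $\|e\|=1$. The space $W_0$ has dimension $k_0=\lceil\nu^{-2}\rceil$, and each other $W_t$ is a copy of $\mathbb R^k$ with

$$k=\big\lceil2\delta^{-2}\ln\big(800N(Q+1)\big)\big\rceil .$$

Write points of $X=Y\times Y$ as $x=(x_1,x_2)$, and define

$$Ax=x_2,\qquad b=-e,\qquad u=(e,e)/\sqrt2 . \tag{5}$$

Thus $\|d\|=1$. In both applications $N\le\kappa^2/\nu^2$, so $\dim X$ is polynomial in $\kappa$, $1/\nu$ and $\ln(2Q)$.

**Proposition 4.** *Let $C\subset X$ be a regular cone and let $d$ be given by (5).*

(a) *If $\|q_1\|\ge\frac\varepsilon5\|q\|$ for all $q\in C^*$, then (1) is feasible and $\mathcal C(d)\le\kappa$.*

(b) *Suppose $\|x_2\|\ge\frac\varepsilon5\|x\|$ for all $x\in C$, and $(0,y)\in C^*$ for some $y$ with $\langle y,e\rangle=1$ and $\|y\|\le\sqrt2$. Then (1) is infeasible and $\mathcal C(d)\le\kappa$.*

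**Proof:** Put $r=\varepsilon/5=4/\kappa$.

(a) If $d+\Delta d$ is infeasible, then $q=(0,s)+\Delta A^\top s\in C^*$ for some unit vector $s$. Therefore

$$\|\Delta d\|^2\ge\|q-(0,s)\|^2\ge\|q\|^2-2\sqrt{1-r^2}\,\|q\|+1\ge r^2 .$$

So $d$ is feasible and $\rho(d)\ge r$.

(b) Let $x\in C$, $\theta\ge0$ and $v=Ax-b\theta=x_2+\theta e$. Then $\theta\le\langle y,v\rangle\le\sqrt2\|v\|$, which proves infeasibility. Also $\|x\|\le(\|v\|+\theta)/r$. Hence $\theta+\|x\|\le4\|v\|/r$, and Proposition 2(b) gives $\rho(d)\ge1/\kappa$. □

We next fix sets that force the parameters of the cone to be exactly $\beta$ and $\tau$. In the subspace $\{(y,y):y\in W_0\}$, let $\zeta_0,\dots,\zeta_{k_0}$ be the unit vertices of a regular simplex centered at $0$. Their pairwise inner products are $-1/k_0$. Put $\Sigma_\beta=\{\beta u+\sqrt{1-\beta^2}\,\zeta_i\}_i$, define $\Sigma_\tau$ likewise, and let

$$E_0=B(u,\tau)\cup\Sigma_\beta,\qquad E_0'=B(u,\beta)\cup\Sigma_\tau .$$

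**Proposition 5.** *We have $E_0\bowtie E_0'$. Every closed convex cone with $E_0\subset C$ and $E_0'\subset C^*$ is regular, has parameters exactly $\beta$ and $\tau$, and has $f=\bar f=u$.*

**Proof:** Inner products between the two balls are at least $1-\beta-\tau-\beta\tau>0$. Those between $\Sigma_\beta$ and $\Sigma_\tau$ are at least $\beta\tau-1/k_0\ge0$. The remaining pairs are covered by (4).

Regularity is clear. The set $\Sigma_\beta$ consists of unit vectors of $C$ with mean $\beta u$. Hence, for a unit vector $v$, the inner minimum defining the coefficient of linearity is at most $\beta\langle v,u\rangle$. For $v=u$ it is at least $\beta$, by (4). The argument for $\tau$ is the same. □

### 3.2. Schedules and Their Cones

Let $h_1,\dots,h_N$ be independent, with $h_t$ uniform on $\{\pm k^{-1/2}\}^k\subset W_t$. These vectors are orthonormal. A *$t$-step* is a vector $(ah_t,a'h_t)$ with $|a|+|a'|\le1/\nu$.

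At time $t$ we keep sets $Z_t$ and $Z_t'$ of *candidates* for membership in $C$ and $C^*$. These two sets need not be compatible. The candidates are shielded by sets $V_t$ and $V_t'$ of *decoys*. A decoy is at least as good an answer as its candidate for any query that is nearly orthogonal to the new random direction.

**Definition 6.** A *schedule* consists of fixed sets $E\supset E_0$ and $E'\supset E_0'$, families $Z_t=\{z_t^i\}_{i\in I}$ for $0\le t\le N$ and $V_t=\{v_t^i\}_{i\in I}$ for $1\le t\le N$, and primed families of the same form. Families with subscript $t$ depend only on $h_1,\dots,h_t$. With $V_0=V_0'=\emptyset$, we require:

- **(S1)** Both $v_t^i-z_{t-1}^i-\gamma u$ and $z_t^i-z_{t-1}^i-2\gamma u$ are $t$-steps. The same holds for the primed families.
- **(S2)** For $0\le t\le N$, we have $E\cup V_t\bowtie E'\cup V_t'\cup Z_t'$ and $Z_t\bowtie E'\cup V_t'$.

The schedule is *symmetric* if its primed and unprimed objects coincide.

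From a schedule we build cones satisfying

$$D_t=(D_t'\cup Z_t')^*,\quad D_t'=(D_t\cup Z_t)^*,\quad E\cup V_t\subset D_t,\quad E'\cup V_t'\subset D_t'. \tag{6}$$

For $t=0$, apply Lemma 3 to $E,E',Z_0,Z_0'$. For $t\ge1$, apply it to $S_t,S_t',Z_t,Z_t'$, where

$$S_t=V_t\cup\big(D_{t-1}\cap(V_t'\cup Z_t')^*\big),\qquad S_t'=V_t'\cup\big(D_{t-1}'\cap(V_t\cup Z_t)^*\big). \tag{7}$$

The hypotheses of the lemma follow from (S2), from $D_{t-1}\bowtie D_{t-1}'$, and from the intersections in (7). By (S2) and induction, $E\subset S_t$ and $E'\subset S_t'$. Hence (6) holds.

We fix one choice of $(D_t,D_t')$ for each of the finitely many values of $(h_1,\dots,h_t)$. For a symmetric schedule we take $D_t=D_t'$. The construction does not depend on any algorithm.

Call a closed convex cone $C$ *terminal* if $D_N\subset C$ and $D_N'\subset C^*$. By Proposition 5, all terminal cones give an algorithm the same input. Both of their oracle sections lie in the hyperplane $H=\{x:\langle u,x\rangle=1\}$.

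### 3.3. Simulating the Oracles

In the *simulated run* of an algorithm, a primal query in round $t$ is answered by its minimizer of least norm over $D_t\cap H$. Dual queries are answered using $D_t'\cap H$. Both sets are compact and contain $u$. By truncating if necessary, we may assume that the algorithm respects its limits and produces an output whatever answers it receives.

Call $x\in X$ *$j$-quiet* if $x\in\mathbb Ru$, or if

$$\max\{|\langle x_1,h_j\rangle|,\ |\langle x_2,h_j\rangle|\}<\delta\operatorname{dist}(x,\mathbb Ru).$$

This property is unchanged by adding multiples of $u$, and it is an open condition outside $\mathbb Ru$. If $x$ is $j$-quiet and $\langle u,x\rangle\ge\nu\|x\|$, then every $j$-step $w$ satisfies

$$|\langle x,w\rangle|\le\frac{\delta\|x\|}{\nu}\le\frac\gamma2\langle u,x\rangle. \tag{8}$$

For such $x$, condition (S1) gives

$$\langle x,z_{j-1}^i\rangle\le\langle x,v_j^i\rangle\le\langle x,z_j^i\rangle, \tag{9}$$

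and likewise for the primed families. By (4), the condition $\langle u,x\rangle\ge\nu\|x\|$ holds whenever $x$ is compatible with $E$ or with $E'$.

**Lemma 7.** *Fix a schedule and an $(R,Q)$-algorithm with $R\le N$. With probability at least $0.99$, both of the following hold.*

(a) *The simulated run coincides with the true run on every terminal cone.*

(b) *If $R<N$ and the output is a vector of $X$, then it is $N$-quiet.*

**Proof:** Fix the algorithm's random choices. Consider the following event for the simulated run:

- each query of round $t$ is $j$-quiet for all $j\ge t$;
- each answer of round $t$ is $j$-quiet for all $j>t$;
- statement (b) holds.

For each $j$, this requires at most $2Q+1$ vectors to be $j$-quiet, and their list is determined by $h_1,\dots,h_{j-1}$. By Hoeffding's inequality, a fixed vector fails to be $j$-quiet with probability at most $4e^{-k\delta^2/2}$. The event therefore fails with probability at most $4N(2Q+1)e^{-k\delta^2/2}\le0.01$. Assume that it holds, and let $C$ be terminal.

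We first show that quiet vectors survive. If $x\in D_{j-1}$ is $j$-quiet, then $x\bowtie E'\cup Z_{j-1}'$ by (6). Hence $x\bowtie V_j'\cup Z_j'$ by (9), and $x\in D_j$ by (7). The same argument applies to the primed cones.

Now let $c$ be a primal query of round $t$, with simulated answer $p$. Since $p$ survives, $p\in D_N\subset C$. Define

$$\lambda(c)=\min_{x\in D_t\cap H}\langle c,x\rangle,\qquad q=c-\lambda(c)u .$$

The section $D_t\cap H$ generates $D_t$, so $q\bowtie D_t\supset E\cup V_t$. Since $q$ is $t$-quiet, the second inequality in (9) gives $q\bowtie Z_t$. By (6), $q\in D_t'$. This vector also survives, so $q\in D_N'\subset C^*$. Consequently

$$\langle c,x\rangle\ge\lambda(c)\qquad\text{for all }x\in C\cap H, \tag{10}$$

and $p$ is a minimizer over $C\cap H$.

It remains to check the rule for ties. If $c\in\mathbb Ru$, both answers equal $u$. Otherwise every $c'$ near $c$ is $j$-quiet for all $j\ge t$, so (10) also holds for $c'$. Let $p'$ be any minimizer of $\langle c,\cdot\rangle$ over $C\cap H$. The convex function $c'\mapsto\langle c',p'\rangle-\lambda(c')$ has a local minimum of value zero at $c$, so it is nonnegative everywhere. By separation, $p'\in D_t\cap H$, and therefore $\|p'\|\ge\|p\|$.

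Thus $p$ is the true answer. Dual queries are handled symmetrically, and (a) follows by induction on the rounds. □

## 4. Lower Bounds for Self-Dual Cones and for Pairs of Oracles

Both schedules use the offsets $\eta_t=2\varepsilon-2\gamma t$, which decrease from $2\varepsilon$ to $\eta_N=\varepsilon$. The following estimates will verify (S2).

**Remark 8.** Every candidate and decoy below has the form $x=\hat x-\eta u$ with $0\le\eta\le2\varepsilon$. Its *main part* $\hat x$ is orthogonal to all $\zeta_i$ and satisfies $0.69\le\langle u,\hat x\rangle\le0.73$. For two such vectors,

$$\langle x,x'\rangle\ge\langle\hat x,\hat x'\rangle-3\varepsilon .$$

Moreover $\langle u,x\rangle\ge0.65$. By (4), it follows that $x\bowtie E_0'$ if $\beta\|\hat x\|\le0.6$, and that $x\bowtie E_0$ if $\tau\|\hat x\|\le0.6$.

### 4.1. Deciding Feasibility over a Self-Dual Cone

**Theorem 9.** *Let $0<\tau\le1/10$, $\kappa\ge1000$ and $Q\ge1$. There are fixed data $d$, of dimension polynomial in $\kappa$, $1/\tau$ and $\ln(2Q)$, and a random pair of self-dual cones $C^+,C^-$ of width $\tau$, with the following properties.*

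1. *System (1) is feasible over $C^+$ and infeasible over $C^-$. In both cases $\mathcal C(d)\le\kappa$.*
2. *If $R\le10^{-5}\kappa^2/\tau^2$, then any $(R,Q)$-algorithm, run with the same random choices on both cones, has identical runs with probability at least $0.99$.*

*In particular, on some cone of this family the algorithm decides feasibility correctly with probability at most $0.505$.*

**Proof:** Take $\beta=\tau$ in Section 3, and set

$$\ell=\frac1{4\tau},\qquad\sigma=12\varepsilon\tau,\qquad N=\lfloor\sigma^{-2}\rfloor=\Big\lfloor\frac{\kappa^2}{57600\,\tau^2}\Big\rfloor\ge R .$$

Let $y_t=e+\sigma(h_1+\dots+h_t)$, so that $\|y_t\|\le\sqrt2$. Define a symmetric schedule with two candidates and two decoys:

$$z_t^+=(y_t,0)-\eta_tu,\qquad z_t^-=(0,y_t)-\eta_tu,\qquad v_t^\pm=z_{t-1}^\pm+\gamma u+\ell(h_t,h_t).$$

Take $E=E_0\cup\Gamma$, where $\Gamma=\{u+(y,-y):\|y\|\le1/3\}$. Observe that

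$$x\bowtie\Gamma\iff\|x_1-x_2\|\le3\langle u,x\rangle. \tag{11}$$

Condition (S1) holds because $\sigma$ and $2\ell$ are at most $1/\tau$.

We check (S2). The inequality in (11) holds on $B(u,\tau)$, on $\Sigma_\tau$ and on $\Gamma$, so $E\bowtie E$. It also holds for candidates and decoys, which have $\|x_1-x_2\|\le\sqrt2$ and $\langle u,x\rangle\ge0.65$. Their main parts are

$$(y_t,0),\qquad(0,y_t),\qquad(y_{t-1}+\ell h_t,\ \ell h_t),\qquad(\ell h_t,\ y_{t-1}+\ell h_t).$$

Each has norm at most $\sqrt2(1+\ell)\le0.5/\tau$. The main parts of two decoys have inner product at least $2\ell^2\ge3\varepsilon$. Those of a decoy and a candidate have inner product at least $\ell\sigma=3\varepsilon$. Remark 8 now gives (S2).

By (6), each of the sets $D_N\cup\{z_N^+\}$ and $D_N\cup\{z_N^-\}$ is self-compatible. Use Lemma 3 to extend them to self-dual cones $C^+$ and $C^-$. Both cones are terminal. They have width $\tau$ by Proposition 5, and property 2 follows from Lemma 7.

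For $x\in C^+$, the inequality $\langle x,z_N^+\rangle\ge0$ gives $\varepsilon\langle u,x\rangle\le\sqrt2\|x_1\|$. Together with (11), this yields

$$\|x\|\le2\|x_1\|+\|x_1-x_2\|\le\Big(2+\frac{3\sqrt2}{\varepsilon}\Big)\|x_1\|\le\frac5\varepsilon\|x_1\| .$$

Since $C^+$ is self-dual, Proposition 4(a) applies. Symmetrically, $\|x\|\le(5/\varepsilon)\|x_2\|$ on $C^-$. Also $(0,y_N)=z_N^-+\varepsilon u\in C^-=(C^-)^*$, so Proposition 4(b) applies. This proves property 1.

Finally, the average success probabilities on $C^+$ and $C^-$ sum to at most $1.01$. □

### 4.2. Computing a Solution with Both Oracles

The next schedule lets the norm of the dual candidate grow geometrically. This growth produces the logarithm in (3).

**Theorem 10.** *Let $\beta,\tau\in(0,1/10]$, $\kappa\ge1000$ and $Q\ge1$. For each statement below there are fixed data $d$, of dimension polynomial in $\kappa$, $1/\beta$, $1/\tau$ and $\ln(2Q)$, and a random cone with parameters $\beta,\tau$ and $\mathcal C(d)\le\kappa$, for which the statement holds.*

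(a) *System (1) is feasible, but every $(R,Q)$-algorithm with $R\le10^{-6}\kappa^2\Phi(\beta,\tau)$ returns a solution with probability at most $0.01$.*

(b) *System (1) is infeasible, but every $(R,Q)$-algorithm with $R\le10^{-6}\kappa^2\Phi(\tau,\beta)$ returns a solution of $(\mathrm{SA}_d)$ with probability at most $0.01$.*

**Proof:** (a) Set

$$\alpha=(16\varepsilon\beta)^2,\qquad N=\Big\lfloor\frac{\ln(1+\beta^2/\tau^2)}{2\alpha}\Big\rfloor=\Big\lfloor\frac{\kappa^2\Phi(\beta,\tau)}{204800}\Big\rfloor .$$

Since $\Phi(\beta,\tau)\ge1/(\beta^2+\tau^2)\ge50$, we have $R<N$. Define

$$\omega_t=(1-\alpha)^{-t/2},\qquad w_t=16\varepsilon\sum_{j=1}^t\omega_jh_j,\qquad y_t=e+\tau w_t,\qquad y_t'=e+\beta w_t .$$

The identity $\omega_j^2-\omega_{j-1}^2=\alpha\omega_j^2$ shows that $\|y_t'\|=\omega_t$. Since $\alpha\le1/2$, we have $\omega_N^2\le\exp(2\alpha N)\le1+\beta^2/\tau^2$. Hence

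$$\|w_t\|\le1/\tau,\qquad\|y_t\|\le\sqrt2,\qquad\|y_t'\|\le1+\beta/\tau. \tag{12}$$

The unprimed families are indexed by the points $\xi$ of the unit ball of $Y$. Let $\xi_0$ denote the component of $\xi$ in $W_0$. Take $E=E_0$ and $E'=E_0'$, and put

$$\begin{aligned}
z_t^\xi&=(y_t-\varepsilon\xi_0,\ \varepsilon\xi)-(\eta_t-\varepsilon)u,&\qquad v_t^\xi&=z_t^\xi-\gamma u+\Big(0,\frac{h_t}{4\beta}\Big),\\
z_t'&=(0,y_t')-\eta_tu,&v_t'&=z_{t-1}'+\gamma u+\Big(\frac{h_t}{4\tau},0\Big).
\end{aligned}$$

By (12), $16\varepsilon\omega_t\le1/\tau$. The steps in (S1) therefore have coefficient sums at most $1$, $1+1/(4\beta)$, $\beta/\tau$ and $1/(4\tau)$. All of these are at most $1/\nu$.

The main parts are

$$\hat z=(y_t-\varepsilon\xi_0,\varepsilon\xi),\quad\hat v=\hat z+\Big(0,\frac{h_t}{4\beta}\Big),\quad\hat z'=(0,y_t'),\quad\hat v'=\Big(\frac{h_t}{4\tau},y_{t-1}'\Big).$$

The term $-\varepsilon\xi_0$ makes $\hat z$ and $\hat v$ orthogonal to the $\zeta_i$. All four inner products with $u$ lie within $\varepsilon/\sqrt2$ of $1/\sqrt2$. By (12), the unprimed main parts have norm at most $0.45/\beta$, and the primed ones at most $0.45/\tau$. Finally,

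$$\langle\hat v,\hat z'\rangle\ge4\varepsilon\omega_t-\varepsilon\omega_t\ge3\varepsilon,\qquad\langle\hat v,\hat v'\rangle=\langle\hat z,\hat v'\rangle\ge4\varepsilon\omega_t-\varepsilon\omega_{t-1}\ge3\varepsilon .$$

Remark 8 gives (S2).

Let $C=(D_N')^*$. By (6), this cone is terminal and contains every $z_N^\xi=(y_N-\varepsilon\xi_0,\varepsilon\xi)$. For $q\in C^*$ with $q_2\ne0$, choosing $\xi=-q_2/\|q_2\|$ gives $\varepsilon\|q_2\|\le1.5\|q_1\|$. Thus

$$\|q_1\|\ge\frac\varepsilon5\|q\|\qquad\text{for all }q\in C^*, \tag{13}$$

and Proposition 4(a) applies.

Suppose that $x\in C$ is nonzero and $N$-quiet. Since $v_N'\in C^*$ and $\eta_{N-1}=\varepsilon+2\gamma$, inequality (8) gives

$$0\le\langle x,v_N'\rangle\le\langle x_2,y_{N-1}'\rangle-\varepsilon\langle u,x\rangle .$$

As $\langle u,x\rangle>0$, we obtain

$$\langle x_2,y_{N-1}'\rangle>0. \tag{14}$$

A solution of (1) has $x_2=-e$ and so violates (14). Hence no solution is $N$-quiet, and Lemma 7 proves (a).

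(b) Perform the preceding construction with $\beta$ and $\tau$ interchanged, and call the resulting cone $\tilde C$. Let $\pi(x_1,x_2)=(x_2,x_1)$ and put $C=\pi(\tilde C^*)$. Then $C^*=\pi(\tilde C)$, and $C$ has parameters $\beta,\tau$. Each oracle call for $C$ can be simulated by one call for $\tilde C$.

By (13) and $(y_N,0)\in\tilde C$, Proposition 4(b) applies to $C$. If $s$ solves $(\mathrm{SA}_d)$, then $(s,0)$ is a nonzero vector of $\tilde C$ that violates (14). It is therefore not $N$-quiet. Apply Lemma 7 to the algorithm for $\tilde C$ that outputs $(s,0)$. □

## 5. A Matching Algorithm for a General Conic Linear System

### 5.1. Algorithm TCI for Conic Inequalities with Two Oracles

Let $G$ be a regular cone with unit vectors $\bar g,g$ and constants $\beta_G,\tau_G\in(0,1]$ such that $B(\bar g,\beta_G)\subset G^*$ and $B(g,\tau_G)\subset G$. Assume oracles for the corresponding sections of $G$ and $G^*$. Given a linear map $T$ with $\|T\|\le1$, we seek $s$ with $Ts$ well inside $G$.

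In this section $\varepsilon\in(0,1]$ is a guess for a constant satisfying

$$\|T^\top q\|\ge\varepsilon\|q\|\qquad\text{for all }q\in G^*. \tag{15}$$

Step 1 below is an averaging form of von Neumann's algorithm, restarted on the residual as in Mirrokni et al. [10, Theorem 3.6]. Its shifted target follows [5]. Step 2 is the relaxation method [1]. The bound (3) comes from switching between them at the right accuracy.

**Algorithm TCI**

*Data:* $(T,G,\varepsilon)$. Put $J=\max\{0,\lceil\log_2(\beta_G/\tau_G)\rceil\}$, $K=\lceil64/(\varepsilon\beta_G)^2\rceil$ and $\mu=\max\{\beta_G,\tau_G\}$.

*Initialization:* $s=0$ and $v=\varepsilon g$.

**Step 1.** For $j=0,\dots,J-1$, let

$$P_j=\{(s',x):\ \|s'\|\le2^{-j},\ x\in G,\ \langle\bar g,x\rangle\le2^{1-j}\}.$$

For $i=1,\dots,K$, choose $(s_i,x_i)\in P_j$ to minimize $\big\langle\sum_{l<i}(Ts_l-x_l-v),\ Ts_i-x_i\big\rangle$. This takes one oracle call. Let $(\bar s,\bar x)$ be the average of these $K$ pairs. Set $s\leftarrow s+\bar s$ and $v\leftarrow v-T\bar s+\bar x$.

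**Step 2.** Repeat the following at most $\lfloor4/(\varepsilon\mu)^2\rfloor+1$ times. Find $q$ minimizing $\langle Ts,q\rangle$ over $\{q\in G^*:\langle g,q\rangle=1\}$. If $\langle Ts,q\rangle\ge\varepsilon/2$ and $\|s\|\le2$, return $s$. Otherwise set $s\leftarrow s+\frac12\varepsilon\tau_G^2\,T^\top q$.

**Lemma 11.** *Algorithm TCI makes $O(\varepsilon^{-2}\Phi(\beta_G,\tau_G))$ oracle calls. Any vector it returns satisfies*

$$\|s\|\le2,\qquad Ts-\tfrac\varepsilon2g\in G. \tag{16}$$

*If (15) holds, it returns a vector.*

**Proof:** The number of calls is at most $JK+4/(\varepsilon\mu)^2+1$. If $\beta_G\le\tau_G$, then $J=0$ and $\Phi(\beta_G,\tau_G)\ge(\ln2)/\mu^2$. Otherwise $\mu=\beta_G$ and $J+1=O(\ln(1+\beta_G^2/\tau_G^2))$. This proves the first claim. The stopping test gives (16).

Assume (15). For every vector $v$,

$$\text{there is }s'\text{ with }\|s'\|\le\|v\|/\varepsilon\text{ and }Ts'-v\in G. \tag{17}$$

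Otherwise, strict separation gives $q\in G^*$ with $\|v\|\,\|T^\top q\|/\varepsilon<\langle q,v\rangle$, contradicting (15).

We claim that $\|v\|\le2^{-j}\varepsilon$ at the start of stage $j$. This holds for $j=0$. If it holds for $j$, then (17) supplies $(s',x)\in P_j$ with $Ts'-x=v$. Hence each term $Ts_i-x_i-v$ has nonpositive inner product with the sum of its predecessors. Each term has norm at most $2^{2-j}/\beta_G$. Their average therefore has norm at most $2^{2-j}/(\beta_G\sqrt K)\le2^{-j-1}\varepsilon$, which proves the claim.

Step 1 maintains $Ts+v-\varepsilon g\in G$ and ends with $\|s\|\le2-2^{1-J}$. By (17), there is then a point $s^*$ with $\|s^*-s\|\le2^{-J}$ and $Ts^*-\varepsilon g\in G$. Every point within $2^{-J}$ of $s^*$ has norm at most $2$.

At such a point, an update in Step 2 occurs only if $\langle T^\top q,s^*-s\rangle>\varepsilon/2$. Since $\|T^\top q\|\le1/\tau_G$, the update decreases $\|s-s^*\|^2$ by at least $\varepsilon^2\tau_G^2/4$. There are thus at most $4^{1-J}/(\varepsilon\tau_G)^2\le4/(\varepsilon\mu)^2$ updates. □

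### 5.2. Algorithm TCLS and the Main Result

Give $\mathbb R\times X$ the Euclidean norm and put $M(\theta,x)=Ax-b\theta$, so that $\|M\|\le\sqrt2\|d\|$. Let $P$ be the orthogonal projector onto $\ker M$. We apply TCI to two sets of data.

| Side | $G$ | $T$ | $g$ | $\bar g$ | $(\beta_G,\tau_G)$ |
|---|---|---|---|---|---|
| Feasible | $\mathbb R_+\times C$ | $P$ | $(1,f)/\sqrt2$ | $(1,\bar f)/\sqrt2$ | $(\beta,\tau)/\sqrt2$ |
| Infeasible | $\mathbb R_+\times C^*$ | $M^\top/(\sqrt2\lVert d\rVert)$ | $(1,\bar f)/\sqrt2$ | $(1,f)/\sqrt2$ | $(\tau,\beta)/\sqrt2$ |

Working with $P$ follows Chubanov [4] and Peña and Soheili [14]. The comparison with $\mathcal C(d)$ below is of the kind studied by Belloni and Freund [3].

**Algorithm TCLS**

*Data:* $d=(A,b)$.

**Step 1.** On each side, run TCI successively with $\varepsilon=1/2,1/4,\dots$. Alternate oracle calls between the sides until one of them returns a vector $s$.

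**Step 2.** If the feasible side returned, write $Ps=(\theta,x)$ and output $x^\circ=x/\theta$. Otherwise output $s$.

**Lemma 12.** *Let $C$ be any regular cone and let $\rho(d)>0$. If (1) is feasible, TCLS makes $O(\mathcal C(d)^2\Phi(\beta,\tau))$ calls and returns a solution with*

$$\|x^\circ\|\le24\,\mathcal C(d),\qquad\operatorname{dist}(x^\circ,\partial C)\ge\frac{\tau}{24\,\mathcal C(d)},\qquad\frac{\|x^\circ\|}{\operatorname{dist}(x^\circ,\partial C)}\le\frac{24\,\mathcal C(d)}{\tau}.$$

*If (1) is infeasible, TCLS makes $O(\mathcal C(d)^2\Phi(\tau,\beta))$ calls. It returns a point $s$ of the solution set $A_d$ of $(\mathrm{SA}_d)$ with $\|s\|/\operatorname{dist}(s,\partial A_d)\le16\,\mathcal C(d)/\beta$.*

**Proof:** We first show that (15) holds on the appropriate side whenever $\varepsilon\le1/(2\mathcal C(d))$. In the infeasible case this follows from Proposition 2(b).

In the feasible case, write $q\in G^*$ as $Pq+M^\top y$. Proposition 2(a) gives $w\in G$ with $\|w\|\le1$ and $\langle y,Mw\rangle=-\rho(d)\|y\|$. Thus $0\le\langle q,w\rangle\le\|Pq\|-\rho(d)\|y\|$, and

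$$\|q\|^2=\|Pq\|^2+\|M^\top y\|^2\le(1+2\mathcal C(d)^2)\|Pq\|^2\le4\mathcal C(d)^2\|Pq\|^2 .$$

By (16), a vector returned on either side certifies the corresponding status. So only the appropriate side can return, and it does so with $\varepsilon>1/(4\mathcal C(d))$. Summing the bound of Lemma 11 over the successive values of $\varepsilon$ gives the call counts.

On the feasible side, (16) gives $\|(\theta,x)\|\le2$, $\theta\ge1/(12\mathcal C(d))$ and $B(x,\tau/(12\mathcal C(d)))\subset C$. Dividing by $\theta$ gives the three estimates.

On the infeasible side, (16) gives $-\langle b,s\rangle\ge\varepsilon\|d\|/2$ and $A^\top s-\frac12\varepsilon\|d\|\bar f\in C^*$. Every point at distance less than $\varepsilon\beta/2$ from $s$ therefore lies in $A_d$. Since $\|s\|\le2$, the last estimate follows. □

We can now state the main result. The *complexity* of a task is the least number of calls with which a randomized algorithm succeeds with probability at least $2/3$ on every instance of the given class, in every dimension.

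**Theorem 13.** *Let $\beta,\tau\in(0,1/10]$ and $\kappa\ge1000$. Consider Euclidean systems (1) with $\mathcal C(d)\le\kappa$, in the model of Definition 1.*

1. *For self-dual cones of width $\tau$, deciding feasibility and resolving the system both have complexity $\Theta(\kappa^2/\tau^2)$.*
2. *For cones with parameters $\beta,\tau$, solving a feasible system has complexity $\Theta(\kappa^2\Phi(\beta,\tau))$.*
3. *For cones with parameters $\beta,\tau$, solving $(\mathrm{SA}_d)$ when (1) is infeasible has complexity $\Theta(\kappa^2\Phi(\tau,\beta))$.*

*The implied constants are absolute. The upper bounds are attained deterministically, without knowledge of $\kappa$, and with the reliability guarantees of Lemma 12.*

**Proof:** An algorithm making at most $Q$ calls is a $(Q,Q)$-algorithm, so Theorems 9 and 10 give the lower bounds. Lemma 12 gives the upper bounds. For a self-dual cone, $\beta=\tau$ and $\Phi(\tau,\tau)=(\ln2)/\tau^2$. □

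## 6. Discussion

**Self-dual versus symmetric cones.** For symmetric cones, which are homogeneous as well as self-dual, the same oracle does permit acceleration. With the trace inner product, such a cone has rank $\tau^{-2}$. The answer to a query $c$ is a multiple of the spectral idempotent of the least eigenvalue of $c$. Adding a large multiple of that answer to $c$ and repeating gives the spectral decomposition. Hence the projection onto $C$ costs at most $\tau^{-2}$ calls.

Suppose $\mathcal C(d)\le\kappa$, and take the feasible-side data with $\varepsilon=1/(2\kappa)$. The convex function $\frac12\operatorname{dist}(Ps-\varepsilon g,G)^2$ has a 1-Lipschitz gradient. If (1) is feasible, (17) shows that it vanishes in the unit ball. Nesterov's method [13], started at zero, then reduces the distance to $O(1/i)$ in $i$ steps. A distance of at most $\varepsilon\tau_G/2$ certifies feasibility, so $O(\kappa/\tau^3)$ calls decide it.

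At a fixed width $\tau\le1/10$, the complexity is therefore at most linear in $\kappa$ for these symmetric cones and quadratic for general self-dual cones.

**Work per iteration.** The feasible side of TCLS applies $P$ at every iteration, whereas CLS applies it only logarithmically many times. Theorem 13 counts oracle calls and does not compare arithmetic costs on sparse data.

**Scope of the lower bounds.** The hard cones come from a maximality argument, and their dimension grows with $\kappa$. The bounds therefore do not restrict cutting-plane methods in fixed dimension, or methods that use an explicit description of the cone. We do not know an explicit family of self-dual cones with the properties in Theorem 9.
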